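# Small Maximal Sets of Contraries in Gradual Classical Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Arisaka's gradual classical logic, the negation of a unit chain is a disjunction of pairwise contrary unit chains. We determine how badly this fails for a set of contraries. Suppose that level $i$ offers $q_i\ge2$ complementary pairs of literals. Under the synchronization condition, the smallest maximal set of pairwise contrary chains of length $k$ has $k^{O(\sqrt k)}\prod_i 2q_i/(2q_i-1)$ members. It covers an exponentially small share of the valuations, yet no satisfiable unit chain lies outside it. Without synchronization, every maximal set is exhaustive. The construction applies to any fixed finite vocabulary that meets two explicit conditions, called balance and crossing. It gives the exact value of Farber's analogue of the Shannon capacity for all cycles and all regular bipartite graphs. It also gives, for every fixed $q\ge2$, the growth rate of the smallest unextendible product basis of qubits with at most $q$ local bases per qubit.

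## 1. Introduction

An attributed object can be denied in several ways. In gradual classical logic [1], the unit chain $a_1\gtrdot\cdots\gtrdot a_k$ describes an object with an attribute, which has an attribute of its own, and so on. Arisaka shows ([1], Proposition 2 and Lemma 5) that its negation is
$$a_1^c\vee(a_1\gtrdot a_2^c)\vee\cdots\vee(a_1\gtrdot\cdots\gtrdot a_{k-1}\gtrdot a_k^c).$$
The chain and these disjuncts are pairwise *contrary*: no two can be true together. They also exhaust all cases. One might hope to start from any set of contraries and add further ones until all cases are exhausted. A known configuration [2, 7] shows otherwise.

*Episode.* An auditor files each shop under one of four descriptions of its stock.

1. Hat $\gtrdot$ Brooch $\gtrdot$ Green.
2. $\neg$Hat $\gtrdot$ Ribbon $\gtrdot$ $\neg$Glossy.
3. $\neg$Shirt $\gtrdot$ $\neg$Brooch $\gtrdot$ Glossy.
4. Shirt $\gtrdot$ $\neg$Ribbon $\gtrdot$ $\neg$Green.

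Any two clash at some level, so no shop is filed twice. Half of all valuations fit none of them, and she looks for a fifth description. There is none: a unit chain can clash with at most one of the four at each of the three levels.

How small can such a maximal set be? Suppose that level $i$ offers $q_i\ge2$ complementary pairs. We prove that the least size is
$$\prod_{i=1}^k\frac{2q_i}{2q_i-1}$$
up to a factor $k^{O(\sqrt k)}$, with an absolute implied constant (Theorem 2). An exhaustive set has $2^k$ members.

Contrariety need not come from complementary literals. On a colour wheel, for example, neighbouring hues overlap while distant hues exclude each other. Our main theorem (Theorem 1) treats such vocabularies too. Besides size bounds, it assumes two conditions. A vocabulary must be *balanced*: some random maximal set of contraries has the same expected number of members compatible with each word. It must also be *crossed*: there are two sets of contraries such that each word is compatible with at least two members of one of them.

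The closest earlier work is on cube packings. For $q_i=2$, Dutour Sikirić, Itoh and Poyarkov [4] placed the exponential rate between $4/3$ and $\sqrt[3]{4}$, and left its value open. For a general vocabulary the rate is a graph parameter introduced by Farber [5]. We return to both in Section 6.

### 1.1. Structure of this work

- Contrariety with and without synchronization (Section 2).
- The lower bound and the parts of the construction (Section 3).
- The main theorem (Section 4).
- Unit chains and other vocabularies (Section 5).
- Connections and prospects (Section 6).

## 2. Contraries: Logical Particulars

### 2.1. Chains under synchronization

Under the synchronization condition of [1, Section 3], the local interpretation $\mathsf I(s^*,s)$ depends on the sequence $s^*$ only through its length. A valuation frame therefore amounts to independent classical valuations $v_1,v_2,\ldots$, one for each level. We number levels from 1.

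**Lemma 1 (Levelwise reading).** *Let $x_1,\ldots,x_k$ be formulas without $\gtrdot$. Then $x_1\gtrdot\cdots\gtrdot x_k$ is true exactly when each $v_i$ satisfies $x_i$. Hence two such chains are contrary exactly when their entries at some level are contrary.*

*Proof.* Evaluate a formula at level $i$ by reading literals in $v_i$, reading the Boolean connectives classically, and reading $F\gtrdot F'$ as "$F$ at level $i$ and $F'$ at level $i+1$". At level 1 this agrees with [1] on formulas in unit chain expansion.

In our chains, no $\gtrdot$ occurs under a negation or in the left argument of another $\gtrdot$, and reduction preserves this property. So only $\neg$ reductions 1–3 and $\gtrdot$ reductions 2–5 of [1] apply. These preserve our evaluation, by Boolean algebra. ∎

### 2.2. Chains without synchronization

In the alternative logic of [1, Section 5.2], distinct prefixes carry independent valuations. Two chains of $k$ literals are then contrary exactly when their first differing entries are complementary. The auditor's difficulty does not arise there.

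**Proposition 1.** *Let each level offer a nonempty set of literals closed under complementation. Without synchronization, every maximal set of pairwise contrary chains of $k$ literals has $2^k$ members, and its disjunction is valid.*

*Proof.* Use induction on $k$, the case $k=1$ being immediate. All first entries lie in one pair $\{a,a^c\}$. By maximality, the tails that follow $a$ form a maximal set of length $k-1$, and so do those that follow $a^c$. Apply the induction hypothesis to both. ∎

We assume synchronization from now on.

## 3. Mathematical mappings: vocabularies and saturated sets

### 3.1. Development of the notions

By Lemma 1, all that matters about the formulas offered at a level is which pairs are jointly satisfiable.

**Definition 1 (Vocabulary).** A *vocabulary* is a finite nonempty set with a reflexive, symmetric relation of *compatibility*. Incompatible members are *contrary*. The vocabulary $V_1\gtrdot\cdots\gtrdot V_k$ consists of all chains with $i$-th entry in $V_i$. Two chains are compatible when they are compatible at every level. We write $V^k$ when all $V_i$ equal $V$.

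Every vocabulary is realised by classical formulas. Give each contrary pair its own variable, as a positive conjunct of one member and a negative conjunct of the other. Add a private variable to each member.

**Definition 2 (Saturated set).** Let $n(x,J)$ be the number of members of $J$ compatible with $x$. We say that $x$ *sees* $J$ if $n(x,J)\ge1$. A set $J\subseteq V$ is *saturated* if its members are pairwise contrary and every $x\in V$ sees it. Let $f(V)$ be the least size of a saturated set.

Saturated sets are exactly the maximal sets of contraries. Permuting or regrouping levels does not change $f$.

**Lemma 2 (Grafting).** *Let $J$ be saturated in $U$, and for each $u\in J$ let $J_u$ be saturated in $U'$. Then $\{u\gtrdot v:u\in J,\ v\in J_u\}$ is saturated in $U\gtrdot U'$. In particular, $f(U\gtrdot U')\le f(U)f(U')$.*

*Proof.* Two distinct members are contrary at the first entry where they differ. Given $x\gtrdot x'$, choose $u\in J$ compatible with $x$, and then $v\in J_u$ compatible with $x'$. ∎

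**Definition 3 (Balance and crossing).**

- $V$ is *balanced* if there are a random saturated set $\mathbf J$ and a number $\mu$ with $\mathbb E\,n(x,\mathbf J)=\mu$ for all $x\in V$. We fix such a $\mathbf J$ and put $\gamma(V)=\mathbb E|\mathbf J|/\mu$.
- $V$ is *crossed* if there are sets of contraries $J^0,J^1$ such that every $x\in V$ has $n(x,J^0)\ge2$ or $n(x,J^1)\ge2$.

Always $\mu\ge1$ and $\gamma(V)\ge1$. By enlarging them, we may take $J^0$ and $J^1$ to be saturated.

**Proposition 2 (Lower bound).** *If $V_1,\ldots,V_k$ are balanced, then $f(V_1\gtrdot\cdots\gtrdot V_k)\ge\prod_i\gamma(V_i)$.*

*Proof.* This is the usual weighting argument. Give $v\in V_i$ the weight $\Pr[v\in\mathbf J_i]/\mu_i$. Then $V_i$ has total weight $\gamma(V_i)$, and the members compatible with any given member have total weight 1.

Weight a chain by the product of the weights of its entries. The chains compatible with any given chain have total weight 1. The members of a saturated set must together account for the whole weight $\prod_i\gamma(V_i)$. ∎

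### 3.2. Study on saturated sets

We approach this bound in three steps.

1. We construct very small saturated sets for a model vocabulary with two many-valued attributes.
2. We show how to substitute other vocabularies into the model.
3. We show that long blocks of balanced, crossed levels can be substituted at nearly the cost in Proposition 2.

#### 3.2.1. Two attributes with many values

For $L=2^\ell$, let $T_L=\mathbb F_2\times\mathbb F_2^\ell$. Read $(s,y)$ as "attribute $s$ has value $y$". Thus $(s,y)$ and $(s',y')$ are contrary exactly when $s=s'$ and $y\ne y'$.

Grafting gives a saturated set of size $L^t$ in $T_L^t$. With some auxiliary binary levels, the exponent of $L$ drops from $t$ to 2.

**Proposition 3 (Sharing one value).** *Let $L=2^\ell$ with $\ell\ge1$, and let $t$ be odd. Then*
$$f\big(T_L^{\,t}\gtrdot T_2^{\,2t+\ell}\big)\le4^{2t+\ell}=16^tL^2.$$

*Proof.* The chains form a vector space over $\mathbb F_2$, and $x$ is compatible with $x'$ exactly when $x+x'$ is compatible with $0$. Call the first $t$ entries the *front* and the others the *back*. An entry $(b,a)\in T_2$ is compatible with $0$ exactly when $a\le b$, where $0<1$.

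Take parameters $s,g\in\mathbb F_2^t$ and $y,e\in\mathbb F_2^\ell$, subject to $\sum_i g_i=0$. Put $\varphi=\sum_j e_j$. Form the chain whose front is
$$(s_1,y),\ \ldots,\ (s_t,y)$$
and whose back consists of
$$(g_i,s_i)\quad(i\le t),\qquad(\varphi,g_i)\quad(i\le t),\qquad(y_j,e_j)\quad(j\le\ell).$$
These chains form a subspace $C$. The back of such a chain is compatible with $0$ exactly when
$$s_i\le g_i\le\varphi\ \text{ for all } i,\qquad e_j\le y_j\ \text{ for all } j.\tag{1}$$

*The members of $C$ are pairwise contrary.* Suppose that $c\in C$ is compatible with $0$, so that (1) holds. Since $t$ is odd and $g$ has even weight, some $g_i$ is $0$. Then $s_i=0$, and the $i$-th front entry forces $y=0$. Now (1) gives, in turn, $e=0$, $\varphi=0$, $g=0$ and $s=0$. Hence $c=0$.

*Every chain $x$ with zero back sees $C$.* Let its front be $(a_1,u_1),\ldots,(a_t,u_t)$. If $x$ is compatible with $0$, we are done. Otherwise $a_i=0$ and $u_i\ne0$ for some $i$. Choose the parameters as follows:

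- $y=u_i$, and $e$ is a unit vector at a position where $y$ is 1;
- $s_i=g_i=0$;
- $s_j=a_j+1$ and $g_j=1$ for $j\ne i$.

Then $g$ has even weight $t-1$, and (1) holds. The resulting chain equals $x$ at front position $i$, and uses the other attribute at every other front position. So it is compatible with $x$.

*Completion.* Enlarge $C$ to a subspace $C'$ that is maximal among subspaces of pairwise contrary chains. If some $z$ were contrary to all of $C'$, then $C'\cup(z+C')$ would be a larger such subspace. So $C'$ is saturated.

Let $z\in C'$ have zero back. It is compatible with some $c\in C\subseteq C'$, so $z=c$. The back of $c$ lists all its parameters, and hence $z=0$. Projection to the back is therefore injective on $C'$, which gives $|C'|\le4^{2t+\ell}$. ∎

#### 3.2.2. Substitution into the model

**Definition 4 (Cross).** An *$L$-cross of weight $b$* in a vocabulary $U$ is a family of sets $P_{s,y}\subseteq U$, indexed by $(s,y)\in T_L$, such that:

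- each $P_{s,y}$ has at most $b$ members;
- for each $s$, the sets $P_{s,y}$ are disjoint and their union is saturated;
- for each $x\in U$ there is an $s$ such that $x$ sees $P_{s,y}$ for every $y$.

The next lemma is a form of the block substitution used by Lagarias and Shor [8].

**Lemma 3 (Substitution).** *If each $U_i$ has an $L_i$-cross $P^i$ of weight $b_i$, then*
$$f(U_1\gtrdot\cdots\gtrdot U_r)\le f(T_{L_1}\gtrdot\cdots\gtrdot T_{L_r})\prod_i b_i.$$

*Proof.* Take a saturated set $C$ in $T_{L_1}\gtrdot\cdots\gtrdot T_{L_r}$. Replace each $c\in C$ by all chains with $i$-th entry in $P^i_{c_i}$. There are at most $|C|\prod_i b_i$ resulting chains. Any two, whether they come from the same $c$ or not, contain distinct members of one saturated set at some level. So they are contrary.

Given a chain $x$, choose $s_i$ such that $x_i$ sees every $P^i_{s_i,y}$. By saturation, $x_i$ also sees some $P^i_{s_i+1,y_i}$. Put $z_i=(s_i+1,y_i)$, and take $c\in C$ compatible with $z$. Each $c_i$ either equals $z_i$ or uses attribute $s_i$. In both cases $x_i$ sees $P^i_{c_i}$. Hence $x$ sees the new set. ∎

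**Lemma 4 (Splitting).** *Let $|U|\le2^{k^2}$, and let $J^0,J^1$ be saturated sets of size at most $S$. Suppose that every $x\in U$ has $n(x,J^s)\ge2k^2L$ for some $s$. Then $U$ has an $L$-cross of weight $\lceil S/L\rceil$.*

*Proof.* Pad each $J^s$ with dummies to size $L\lceil S/L\rceil$. Split it uniformly at random into $L$ equal parts, and discard the dummies.

Fix $x$ and its index $s$. A given part of $J^s$ misses all members compatible with $x$ with probability at most $(1-1/L)^{2k^2L}\le e^{-2k^2}$. The hypothesis implies $L\le|U|$. So the total probability of failure is at most $4^{k^2}e^{-2k^2}<1$. ∎

#### 3.2.3. Blocks have light crosses

For this subsection and Section 4 we make the following assumption.

> **(H)** The integers $k$ and $\alpha$ are at least 2. Each of $V_1,\ldots,V_k$ is balanced and crossed, has at most $2^k$ members, and has no set of contraries larger than $\alpha$.

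In particular, $1\le\mu_i\le\alpha$. For a set $B$ of levels, let $V_B$ be the vocabulary of chains on those levels, and put
$$M_B=\prod_{i\in B}\mu_i,\qquad G_B=\prod_{i\in B}\gamma(V_i).$$
Note that $|V_B|\le2^{k^2}$. Finally, let $h=2\lceil\log_2(8\alpha k^3)\rceil$.

**Lemma 5 (Random grafting).** *There is a random saturated set $\mathbf R$ in $V_B$ such that, for every $x\in V_B$,*
$$\mathbb E|\mathbf R|=M_BG_B,\qquad \mathbb E\,n(x,\mathbf R)=M_B,\qquad \Pr\big[n(x,\mathbf R)\ge M_B/2\big]\ge\frac1{8\alpha k}.$$
*The two equalities require only balance.*

*Proof.* Renumber the levels of $B$ as $1,\ldots,m$. Start with the empty chain. At stage $i$, graft an independent copy of $\mathbf J_i$ onto each chain built so far. The result is saturated by Lemma 2. Stage $i$ multiplies the expected size by $\mu_i\gamma(V_i)$, which gives the first equality.

Let $Z_i$ count the chains at stage $i$ that are compatible with the first $i$ entries of $x$, with $Z_0=1$. Then $Z_i$ is a sum of $Z_{i-1}$ independent copies of $X_i=n(x_i,\mathbf J_i)$. Thus $\mathbb EZ_i=M_i:=\mu_1\cdots\mu_i$, and
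$$\mathbb EZ_i^2=\mu_i^2\,\mathbb EZ_{i-1}^2+M_{i-1}\operatorname{Var}X_i.$$
We have $\operatorname{Var}X_i\le\mathbb EX_i^2\le\alpha\mu_i$. So each stage increases $\mathbb EZ_i^2/M_i^2$ by at most $\alpha/M_i\le\alpha$. Hence $\mathbb EZ_m^2\le2\alpha kM_B^2$.

The Paley–Zygmund inequality states that $\Pr[Z\ge\mathbb EZ/2]\ge(\mathbb EZ)^2/(4\,\mathbb EZ^2)$ for $Z\ge0$. Apply it to $Z_m$. ∎

**Lemma 6 (Crosses in blocks).** *Let $A$ be a set of $h$ levels.*

1. *$V_A$ has a 2-cross of weight $\alpha^h$.*
2. *Let $L\ge2$ be a power of two, and let $B$ be disjoint from $A$ with $4k^2L\le M_B\le4\alpha k^2L$. Then $V_{A\cup B}$ has an $L$-cross of weight $17\alpha^{h+1}k^2G_B$.*

*Proof.* For $i\in A$, take saturated sets $J_i^0,J_i^1$ that witness crossing. Let $Q^s$ be the product of the $J_i^s$. It is saturated and has at most $\alpha^h$ members.

For any $x\in V_A$, some $s$ has $n(x_i,J_i^s)\ge2$ at $h/2$ or more levels. At the other levels this count is at least 1. Therefore
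$$n(x,Q^s)\ge2^{h/2}\ge8\alpha k^3.\tag{2}$$
Lemma 4 now gives part 1.

For part 2, graft an independent copy of $\mathbf R$ from Lemma 5 onto every member of $Q^0$ and of $Q^1$. This gives saturated sets $J^0,J^1$ in $V_{A\cup B}$.

Fix a chain $x$ on $A\cup B$. By (2), its part on $A$ is compatible with at least $8\alpha k^3$ members of one $Q^s$. Their grafts are independent, so
$$\Pr\big[n(x,J^s)<M_B/2\big]\le\Big(1-\frac1{8\alpha k}\Big)^{8\alpha k^3}\le e^{-k^2}.$$
The probability that this happens for some $x$ is at most $(2/e)^{k^2}<1/2$. By Markov's inequality, $|J^0|+|J^1|\le4\alpha^hM_BG_B$ with probability at least $1/2$. Some outcome therefore meets both requirements.

Since $M_B/2\ge2k^2L$, Lemma 4 applies to that outcome. The weight it gives is at most $16\alpha^{h+1}k^2G_B+1$, which suffices. ∎

## 4. The least size of a saturated set

**Theorem 1.** *For each $\alpha\ge2$ there is a constant $c$ such that, under (H),*
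$$G\le f(V_1\gtrdot\cdots\gtrdot V_k)\le G\,k^{c\sqrt k},\qquad\text{where } G=\prod_{i=1}^k\gamma(V_i).$$

*Proof.* The lower bound is Proposition 2. For the upper bound, put
$$\ell=\lceil\sqrt k\rceil,\quad L=2^\ell,\quad \Lambda=4k^2L,\quad t_0=\lceil\sqrt k\log_2\alpha\rceil,\quad k_0=h(3t_0+\ell).$$
Then $k_0=O_\alpha(\sqrt k\log k)$. If $k_0\ge k$, the bound $\alpha^k$ from Lemma 2 suffices. Otherwise set $k_0$ levels aside.

Scan the other levels in order, closing a block $B$ as soon as $M_B\ge\Lambda$. Each block has $\Lambda\le M_B<\alpha\Lambda$. The product of all the $\mu_i$ is at most $\alpha^k$, so there are at most $t_0$ blocks. If their number is even and positive, return one block to the unclosed remainder. Let $t$ be the resulting number of blocks, which is zero or odd.

The remainder $E$ has $M_E<\alpha\Lambda^2$. Lemma 5 therefore gives
$$f(V_E)\le\alpha\Lambda^2G_E.$$
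If $t=0$, combine this with a factor $\alpha$ for each level set aside, and we are done.

Suppose that $t$ is odd. Attach $h$ of the levels set aside to each block. By Lemma 6, the enlarged block obtained from $B$ has an $L$-cross of weight $17\alpha^{h+1}k^2G_B$. Form $2t+\ell$ further groups of $h$ levels from those set aside. Each has a 2-cross of weight $\alpha^h$.

Apply Lemma 3 and Proposition 3 to these blocks and groups. Then use Lemma 2 to add $E$ and any unused levels. Since each $\gamma(V_i)\ge1$, we obtain
$$f(V_1\gtrdot\cdots\gtrdot V_k)\le4^{2t+\ell}\,(17\alpha k^2)^t\,\alpha^{k_0}\,\alpha\Lambda^2\,G.$$
The logarithm of the factor before $G$ is $O_\alpha(\sqrt k\log k)$. ∎

## 5. Analysis

### 5.1. Unit chains

Let $D_q$ consist of $q$ literals and their complements. Below, a *share* of valuations refers to the uniform distribution on the truth values of the literals offered at levels $1,\ldots,k$.

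**Theorem 2.** *There is an absolute constant $c$ with the following property. Let $k,q_1,\ldots,q_k\ge2$ be integers, and put $G=\prod_i2q_i/(2q_i-1)$. Under synchronization:*

1. *There is a set of at most $Gk^{c\sqrt k}$ pairwise contrary chains in $D_{q_1}\gtrdot\cdots\gtrdot D_{q_k}$ such that no satisfiable unit chain, of any length and over any literals, is contrary to all of them. Their disjunction holds in a share of at most $2^{-k}Gk^{c\sqrt k}$ of the valuations.*
2. *Every saturated set has at least $G$ members and covers a share of at least $2^{-k}G$. The bound on the share also holds for maximal sets of contraries whose members may be shorter or contain $\top$.*

*Proof.* The saturated sets of $D_q$ are its complementary pairs. A uniformly random pair has $\mu=2-1/q$. So $D_q$ is balanced, with $\gamma(D_q)=2q/(2q-1)$. Any two pairs witness crossing, and $\alpha=2$.

For part 1, use only $2^{k-1}$ pairs at each level where $q_i$ is larger than this. That multiplies $G$ by at most $(1-2^{-k})^{-k}\le2$. Theorem 1 gives a saturated set $P$ of the required size over the literals retained.

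Take any satisfiable unit chain $g$. Cut or pad it to length $k$, and replace each entry that is not a retained literal by one that is. The result is compatible with some $u\in P$. Then $g$ has no entry complementary to the corresponding entry of $u$, so $g$ and $u$ are not contrary. The statement on the share follows because each member of $P$ holds in a share $2^{-k}$.

The first sentence of part 2 follows from Proposition 2. For the second, split each missing entry and each $\top$ into a literal and its complement. This preserves the disjunction, and turns a maximal set of contraries into a saturated set of full-length chains. ∎

For a fixed $q\ge2$, the least share covered by a maximal set of contraries is thus
$$\Big(\frac q{2q-1}\Big)^{k+o(k)}.$$
The negation of the disjunction in part 1 then holds in almost all valuations, although no satisfiable unit chain implies it. By Proposition 1, this loss is due to synchronization.

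### 5.2. Other vocabularies

We identify a vocabulary with the graph that joins distinct compatible members. The colour wheel with $n$ hues is the cycle $C_n$ on $\mathbb Z_n$. We obtain its crossing from two levels taken together.

**Lemma 7.** *$C_n^2$ is crossed for every $n\ge4$.*

*Proof.* It suffices to find a set of contraries $J$ for which $Z=\{z:n(z,J)\le1\}$ is disjoint from one of its translates. Then $J$ and the corresponding translate of $J$ witness crossing.

Suppose that $n\ne7$. Then $n$ is a sum of terms from $\{4,5,6\}$. Choose $S\subseteq\mathbb Z_n$ with these terms as its cyclic gaps, and put
$$J=\{(x,y):y-2x\in S\}.$$
Passing from a point to the nine points compatible with it changes $y-2x$ by
$$-3,\,-2,\,-1,\,-1,\,0,\,1,\,1,\,2,\,3.$$
All gaps are at least 4, so $J$ is a set of contraries. The list also shows that $(x,y)\in Z$ only if $y-2x$ lies in $S$, or lies two or four steps into a gap of length 6. No two such residues are consecutive. Hence $Z$ is disjoint from $Z+(0,1)$.

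For $n=7$, the following table lists the values of $y$ in each set.

| $x$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|---|
| $J$ | 0, 2 | 4 | 1, 6 | 3 | 0, 5 | 2 | 4 |
| $Z$ | 0, 2, 6 | 4 | 1, 6 | 3 | 0, 5 | 0, 2 | 0, 4, 5, 6 |
| $Z+(2,3)$ | 3, 5 | 0, 1, 2, 3 | 2, 3, 5 | 0 | 2, 4 | 6 | 1, 3 |

Entries of $J$ in the same or cyclically adjacent columns are at cyclic distance at least 2. The row for $Z$ comes from counting the members of $J$ in each $3\times3$ window. The last two rows are disjoint in every column. ∎

**Theorem 3.** *Let $V$ be a fixed balanced vocabulary such that $V^p$ is crossed for some $p$. Then, for $k\ge2$,*
$$\gamma(V)^k\le f(V^k)\le\gamma(V)^k\,k^{O_V(\sqrt k)}.$$
*This applies in particular to:*

1. *the cycle $C_n$ with $n\ge4$, where $\gamma=n/3$;*
2. *every $d$-regular bipartite graph on $n$ vertices with $d\ge2$, where $\gamma=n/(d+1)$;*
3. *every complete multipartite graph with $r\ge2$ parts of sizes $n_j\ge2$, where $\gamma=H/(H-1)$ and $H=\sum_jn_j/(n_j-1)$.*

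The third case describes $r$ independent attributes, the $j$-th having $n_j$ mutually exclusive values.

*Proof.* The lower bound is Proposition 2. By the equalities in Lemma 5, $V^p$ is balanced with $\gamma(V^p)=\gamma(V)^p$. For large $k$, apply Theorem 1 to $\lfloor k/p\rfloor$ copies of $V^p$. The remaining levels cost a constant factor.

In case 1, a uniformly random rotation of any saturated set $J$ has $\mu=3|J|/n$. Lemma 7 supplies crossing.

In case 2, the two sides are saturated and witness crossing. Choosing each with probability $1/2$ gives $\mu=(d+1)/2$ and expected size $n/2$.

In case 3, every part is saturated, and any two witness crossing. Choose part $j$ with probability $\theta/(n_j-1)$, where $\theta$ is the normalising constant. The expected size is $\theta H$. Every $x$ is contrary to $\theta$ members in expectation, so $\mu=\theta(H-1)$. ∎

## 6. Conclusion

The contraries of a single attributed object exhaust its negation. Under synchronization, a maximal set of contraries can leave almost every valuation uncovered, and Theorem 2 gives the exact exponential rate. We close with related work and with what remains open.

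### 6.1. Connection to cube packings and product bases

Identify $D_q$ with $\mathbb Z_{2q}$, so that complementation adds $q$. A saturated set is then a non-extendible packing of the torus of side $2q$ by cubes of side $q$ at integer positions. The episode in Section 1 is the three-dimensional example discussed in [4, 7]. Theorem 2 gives the rate $2q/(2q-1)$ for every fixed $q\ge2$. The question in [4] is the case $q=2$.

Lattice packings could not give this result for odd $q$. If $z$ belongs to a subgroup of contraries in $\mathbb Z_{2q}^k$, then $2z$ has no entry equal to $q$, so $2z=0$. The only saturated subgroup is therefore $\{0,q\}^k$. Our construction uses linearity only inside the model of Proposition 3, where the completion step is the familiar Gilbert–Varshamov maximality argument.

Complementary pairs can also be read as distinct orthonormal bases of $\mathbb C^2$. Saturated sets then become unextendible product bases [2]. With no restriction on the local bases, the least size on $k$ qubits is $k+O(1)$ [6], and Cheng and Chen [3] determine all possible sizes. With at most $q$ bases per qubit, for a fixed $q\ge2$, Theorem 2 shows that the least size is $(2q/(2q-1))^{k+o(k)}$.

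### 6.2. Connection to Farber's capacity

The graph of $V^k$ is the $k$-th strong power of the graph of $V$, and $f$ is the independent domination number. Thus $\inf_k f(V^k)^{1/k}$ is Farber's analogue of the Shannon capacity [5]. Theorem 3 shows that it equals $n/3$ for the cycle $C_n$, and $n/(d+1)$ for every $d$-regular bipartite graph on $n$ vertices. The cases omitted there, $C_3$ and $d\le1$, are disjoint unions of cliques, for which the formulas are immediate.

### 6.3. Prospects

Every vertex-transitive graph is balanced, as a uniformly random automorphic image of a saturated set shows. We do not know whether crossing can be dropped from Theorem 3, and so we do not determine Farber's capacity for all such graphs. We also do not know whether the factor $k^{O(\sqrt k)}$ can be replaced by a polynomial.
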